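# The influence of a low-weight expert on the Kullback–Leibler combination of compatible marginal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear opinion pool, an expert of weight $\varepsilon$ changes the result by $O(\varepsilon)$ in total variation. We ask whether this remains true for Kracík's extension of the pool to marginal distributions. A panel reports marginals of one joint distribution, and one further expert of weight $\varepsilon$ is arbitrary. We study the largest resulting error in the panel's marginals, over all finite alphabets. For a cyclic system of marginals the error is of order $\sqrt\varepsilon$. For an acyclic system it is $\varepsilon^{\gamma+o(1)}$, where $\gamma\in(1/2,1]$ may depend on the panel's weights. If the system is also connected and no separator of its junction tree is contained in another, we find the exact order. It is $\varepsilon$, $\varepsilon\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$, or $\varepsilon^\gamma$ with $\gamma<1$, according to the sign of an eigenvalue of an explicit matrix. Every $\gamma\in(1/2,1)$ occurs with three variables and a panel of four.

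*Keywords:* Combining probabilities; Kullback–Leibler divergence; Expert opinions; Maximum bias; Junction tree

## 1. Introduction

A decision maker who doubts an expert usually gives that expert a small weight. This precaution is useful to the extent that a small weight implies a small effect. For the linear opinion pool [2] the two are proportional. Kracík [1] extended the linear pool to experts who describe only some of the variables, by minimizing a weighted sum of Kullback–Leibler divergences. This paper examines what a small weight guarantees for the extended pool.

### 1.1. State of the art

The criterion of [1] is, up to a constant, the negative log-likelihood of a partially classified contingency table [3]. The iteration used to minimize it is an EM algorithm [4], also studied in [5] and covered in the finite case by [6]. These works concern the computation of the minimizer.

The worst effect of a small contamination is measured in robust statistics by the maximum bias curve, which goes back to [7]. Welz [8] studies it for parametric models of categorical data. Zou et al. [9] bound the error of nonparametric maximum likelihood with missing data, allowing a contaminated missingness mechanism. Efficient estimation from overlapping marginal samples leads to linear equations in conditional expectations, which Bickel, Ritov and Wellner [10] and Berrett [11] treat in $L^2$. Our question requires such equations in $L^q$ for $q<2$, uniformly over probability spaces. Sharp $L^q$ estimates for a single conditional expectation are given in [12].

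For the error considered here, standard arguments give a lower bound of order $\varepsilon$ and an upper bound of order $\sqrt\varepsilon$ (Proposition 4.1). We know of no earlier result that locates it between these bounds for general overlapping marginals.

### 1.2. Short problem description

Fix the weights of a panel of experts and their *scopes*, the sets of variables they describe. The panel reports marginals of a common distribution, so the pool of the panel alone reproduces every report. Now add an arbitrary expert of weight $\varepsilon$. Let $B(\varepsilon)$ be the largest resulting error in the panel's marginals, over all finite alphabets and all reports. We prove the following.

- For cyclic scopes, $B(\varepsilon)\asymp\sqrt\varepsilon$ (Proposition 4.2).
- For connected acyclic scopes, $B(\varepsilon)=\varepsilon^{1/q^*+o(1)}$. Here $q^*\in[1,2)$ is the critical exponent of a moment inequality (Proposition 4.6).
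- If, in addition, no separator of the junction tree is contained in another, then the exact order of $B$ is determined by one matrix $L$ built from the tree and the weights (Proposition 5.3).

For example, let one expert describe $k\ge3$ variables jointly. Let $k$ others, each $\lambda$ times as heavy, describe one variable each. Then

$$
B(\varepsilon)\asymp
\begin{cases}
\varepsilon & \text{if } \lambda(k-2)<1,\\
\varepsilon\ln(1/\varepsilon)/\ln\ln(1/\varepsilon) & \text{if } \lambda(k-2)=1,\\
\varepsilon^{\gamma}\text{ for some }\gamma\in(1/2,1) & \text{if } \lambda(k-2)>1.
\end{cases}\tag{1.1}
$$

The function $B$ also describes the accuracy certified by the stopping rule of [1].

### 1.3. Structure of the paper

Section 2 explains the mechanism informally, and Section 3 formulates the problem. Section 4 treats general scopes. Section 5 derives the exact orders and applies them to the stopping rule. The appendix contains an elementary inequality.

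## 2. Robustness view on combining probability distributions

This section is informal and is not used in the proofs.

Suppose that the additional expert distorts the pool on an event of probability $\varepsilon$. A panel member whose scope is affected responds by reweighting some values of its variables. This disturbs other members through the variables they share, and they respond in turn.

Along a chain of experts, the total size of these corrections decreases. At a branching, a correction is passed on in several directions. Each new correction is weaker, but it can act on a more probable event. The $L^1$ norm of the corrections may therefore grow, although their $L^2$ norm remains controlled. The cascade can continue until the events have probability of order one. If it preserves the $L^q$ norm, the corrections then have size $\varepsilon^{1/q}$. The task is to find the largest $q$ for which such a cascade exists. The phenomenon is analogous to the dependence on $q$ of the $\ell^q$ spectrum of a random walk on a tree [13].

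## 3. Notation and problem formulation

We use the following conventions.

- *Pmf* stands for probability mass function, and $\mathsf D$ for the Kullback–Leibler divergence.
- $|\theta|$ is the maximum norm of a vector, and $\|t\|_q=(\mathsf E|t|^q)^{1/q}$ for a random vector $t$.
- $a^{\langle s\rangle}=|a|^s\operatorname{sgn}a$. To *clip* a vector at $H$ is to replace each coordinate by the nearest point of $[-H,H]$.
- The positive constants $c,C$ may change from line to line. They never depend on $\varepsilon$, the alphabets or the distributions.
- $a\asymp b$ means $cb\le a\le Cb$ for all small $\varepsilon$. All estimates concern $0<\varepsilon\le1$.

### 3.1. Problem formulation

Let $x=(x_1,\dots,x_n)$ range over a product $\mathcal X$ of finite sets. Fix nonempty scopes $I_1,\dots,I_P$ covering $\{1,\dots,n\}$, and weights $\alpha_p>0$ with $\sum_p\alpha_p=1$. The marginal of a pmf $f$ on $I_p$ is denoted by $f_p$ and is also regarded as a function of $x$.

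The panel reports the marginals $g_p$ of a pmf $g$. The additional expert reports a pmf $h$ on $\mathcal X$. Up to normalization of the weights, the pool of [1] is a minimizer of

$$
\mathcal D(f)=\sum_p\alpha_p\mathsf D(g_p\|f_p)+\varepsilon\,\mathsf D(h\|f).\tag{3.1}
$$

Its error is

$$
\Delta(f,g)=\sum_p\alpha_p\sum_{x_{I_p}}|f_p-g_p| .
$$

*The problem is to find the order of $B(\varepsilon)=\sup\Delta(f,g)$, where the supremum runs over all finite $\mathcal X$, all $g$ and $h$, and all minimizers $f$ of (3.1).*

**Remark 3.1.** By strict convexity, all minimizers have the same values of $f_p$ on the support of $g_p$. These values determine $\Delta=2\sum_p\alpha_p\sum(g_p-f_p)_+$. The error therefore does not depend on which minimizer is selected.

### 3.2. Junction trees

A *junction tree* is a tree $T$ on $\{1,\dots,P\}$ in which, for every $i$, the vertices $p$ with $i\in I_p$ form a subtree. An edge $e=pp'$ has the *separator* $S_e=I_p\cap I_{p'}$. The scopes are *acyclic* if a junction tree exists, and *cyclic* otherwise. We use two classical facts; see [14–16].

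- Pmfs on the scopes that agree on the separators of a junction tree are marginals of a common pmf.
- If the scopes are cyclic, there is a set $U$ of variables for which the maximal sets among the $I_p\cap U$ have one of two forms. Either they are the edges of a cycle through $U$, with $|U|\ge4$, or they are all the subsets of $U$ of size $|U|-1$, with $|U|\ge3$.

In the acyclic case we fix $T$, with edge set $\mathcal E$. We assume that $P\ge2$ and that the scopes are *connected*, meaning that no separator is empty. Remark 4.2 treats the remaining cases.

Choose signs $\sigma_p=\pm1$ that are opposite at adjacent vertices. For $\theta\in\mathbb R^{\mathcal E}$ put $(\partial\theta)_p=\sigma_p\sum_{e\ni p}\theta_e$. Then $\sum_p(\partial\theta)_p=0$, and $\partial$ is injective because $T$ is a tree. With $W=\operatorname{diag}(1/\alpha_p)$, define the positive definite matrix

$$
L=\partial^{\top}W\partial,\qquad L_{ee'}=\sum_{p\in e\cap e'}\frac1{\alpha_p}.\tag{3.2}
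$$

## 4. Theoretical results

### 4.1. General bounds and cyclic scopes

Put $r_p=g_p/f_p$ where $g_p>0$, and $r_p=0$ elsewhere. Call the pair $(f,g)$ *$\varepsilon$-admissible* if all $r_p$ are finite and

$$
u(x):=1+\varepsilon-\sum_p\alpha_pr_p(x)\ge0\qquad\text{for all }x\in\mathcal X.\tag{4.1}
$$

In that case $\mathsf E_fu=\varepsilon$. The next statement rests on the usual gradient condition for maximum likelihood [17].

**Proposition 4.1.** *A pmf $f$ minimizes (3.1) for some $h$ if and only if $(f,g)$ is $\varepsilon$-admissible. Moreover, $B$ is nondecreasing and $\varepsilon\le B(\varepsilon)\le\sqrt\varepsilon$.*

**Proof.** If $\mathcal D(f)<\infty$, the derivative of $\mathcal D$ at $f$ towards the point mass at $x$ is $u(x)-\varepsilon h(x)/f(x)$, with $0/0=0$. By convexity, $f$ is a minimizer exactly when

$$
\varepsilon h(x)/f(x)\le u(x)\qquad\text{for all }x.\tag{4.2}
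$$

This implies (4.1). Conversely, under (4.1) the pmf $h=uf/\varepsilon$ satisfies (4.2). Monotonicity of $B$ follows.

For an admissible pair, $\Delta=\sum_p\alpha_p\mathsf E_f|r_p-1|$. Averaging (4.1) under $g$ gives

$$
\Delta^2\le\sum_p\alpha_p\mathsf E_f(r_p-1)^2=\sum_p\alpha_p\mathsf E_g(r_p-1)\le\varepsilon .
$$

For the lower bound, let $g,h$ be point masses at points that differ in every coordinate. The pmf $f=(g+\varepsilon h)/(1+\varepsilon)$ satisfies (4.1) and has $\Delta=2\varepsilon/(1+\varepsilon)\ge\varepsilon$. □

The following cascade can be checked by hand.

**Example 4.1.** Take the scopes $\{1,2,3\},\{1\},\{2\},\{3\}$ with weights $\frac1{25},\frac8{25},\frac8{25},\frac8{25}$. Let each variable take the values $0,\dots,m$, and put $s(j)=-\frac16(-\frac14)^j$. Define a table $F$ whose nonzero entries are

- $1$ at $(0,0,0)$;
- $6^j$ at the three permutations of $(j,j+1,j+1)$, for $0\le j<m$;
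- $6^m/5$ at $(m,m,m)$.

Let $G(0,0,0)=0$, and let $G=F\cdot(1-8\sum_is(x_i))$ elsewhere. Since $s\le1/24$, we have $G\ge0$. Direct summation shows that each one-dimensional marginal of $G$ is that of $F$ multiplied by $1+s$.

Consequently $\sum_p\alpha_pG_p/F_p$ equals $4/5$ at the origin, equals $1$ on the rest of the support of $F$, and is at most $1$ off the support. Normalize $F,G$ to pmfs $f,g$. By (4.2), $f$ is a pool when $h$ is the point mass at the origin and $\varepsilon=1/(5\sum G)$. As $m\to\infty$, the weight $\varepsilon$ is of order $6^{-m}$, whereas the error in the probability of $x_1=m$ is of order $4^{-m}$. Thus $B(\varepsilon)\ge c\,\varepsilon^{\ln4/\ln6}$.

For cyclic scopes we use tables with zero cells and positive margins, familiar from the nonexistence of log-linear estimates [18].

**Proposition 4.2.** *If the scopes are cyclic, then $B(\varepsilon)\asymp\sqrt\varepsilon$ for all positive weights. Binary variables suffice for the lower bound.*

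**Proof.** Take $U$ as in Section 3.2. Let its variables be binary and the others constant. We construct a function $\phi=\sum_p\phi_p(x_{I_p})\ge0$ as follows.

For a cycle $1,\dots,k$, put

$$
\phi=\sum_{i<k}\mathbf 1[x_i\ne x_{i+1}]-\mathbf 1[x_1\ne x_k].
$$

In the other case, let $\phi$ be the indicator of two points of $\{0,1\}^U$ at Hamming distance three. This function is orthogonal to the parity character of $U$. It is therefore a sum of functions that each omit a variable of $U$.

In both cases, the uniform pmf $g$ on $\{\phi=0\}$ has strictly positive marginals $g_p$, and there is a point $x^*$ with $\phi(x^*)\ge1$. Let $h$ be the point mass at $x^*$, and let $f$ minimize (3.1). Then

$$
f(x^*)\le\mathsf E_f\phi=\mathsf E_f\phi-\mathsf E_g\phi\le C\Delta .
$$

Also $1-r_p\le|f_p-g_p|/g_p$, so $u(x^*)\le\varepsilon+C\Delta\le C\sqrt\varepsilon$. Now (4.2) gives $\varepsilon\le f(x^*)u(x^*)\le C\Delta\sqrt\varepsilon$. The upper bound is in Proposition 4.1. □

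### 4.2. Acyclic scopes

A *system* is a finite probability space with $\sigma$-fields $\mathcal F_e$, $e\in\mathcal E$, such that $\mathcal F_{e'}\subseteq\mathcal F_e$ whenever $S_{e'}\subseteq S_e$. A random vector $t=(t_e)$ is *adapted* if each $t_e$ is $\mathcal F_e$-measurable. On adapted vectors define

$$
(Rt)_e=\mathsf E[(Lt)_e\mid\mathcal F_e].
$$

Clearly $\|Rt\|_q\le C\|t\|_q$ for $1\le q\le\infty$. Since $\mathsf E\,t\cdot Rt=\mathsf E\,t\cdot Lt\ge c\|t\|_2^2$, the operator $R$ is a bijection of the space of adapted vectors, and

$$
\|t\|_2\le C\|Rt\|_2.\tag{4.3}
$$

The next two propositions reduce the study of $B$ to that of $R$.

**Proposition 4.3.** *For every $\varepsilon$-admissible pair there are a system and an adapted $t$ such that*

$$
\|Rt\|_\infty\le C,\qquad\|Rt\|_1\le C\varepsilon,\qquad\Delta(f,g)\le C(\|t\|_1+\varepsilon).\tag{4.4}
$$

**Proof.** Put $\phi_p=\alpha_p(1+\varepsilon-r_p)$, so that $\sum_p\phi_p=u\ge0$. We construct functions $t_e(x_{S_e})$ and $u_p(x_{I_p})\ge0$ with

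$$
\phi_p=u_p+(\partial t)_p.\tag{4.5}
$$

Take a leaf $p$, with edge $e=pp'$. Let $m(x_{S_e})$ be the minimum of $\phi_p$ over the variables in $I_p\setminus S_e$. Set $u_p=\phi_p-m$ and $t_e=\sigma_pm$. Delete $p$ and replace $\phi_{p'}$ by $\phi_{p'}+m=\phi_{p'}-\sigma_{p'}t_e$. The eliminated variables occur in no remaining scope, so the remaining functions still have a nonnegative sum. Repeat, and take the last remaining function as the last $u_p$. This proves (4.5).

Summing (4.5) gives $\sum_pu_p=u$. Hence $0\le u_p\le2$ and $\mathsf E_fu_p\le\varepsilon$.

Take the probability $f$ and the $\sigma$-fields $\mathcal F_e=\sigma(x_{S_e})$. For $e=pp'$, both $\mathsf E_f[r_p|\mathcal F_e]$ and $\mathsf E_f[r_{p'}|\mathcal F_e]$ equal the ratio of the marginals of $g$ and $f$ on $S_e$. Thus $\mathsf E_f[(\partial^\top W\phi)_e|\mathcal F_e]=0$, and (4.5) yields

$$
(Rt)_e=-\mathsf E_f\Big[\sum_{p\in e}\sigma_pu_p/\alpha_p\,\Big|\,\mathcal F_e\Big].
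$$

This gives the first two bounds. The third follows from $\alpha_p(1-r_p)=u_p+(\partial t)_p-\alpha_p\varepsilon$. □

**Proposition 4.4.** *For every system, every adapted $t$ and every $\varepsilon\in(0,1]$,*

$$
\|t\|_1\le CB(\varepsilon)\big(\|Rt\|_\infty+\|Rt\|_1/\varepsilon\big).\tag{4.6}
$$

**Proof.** *Step 1: representing the system by variables.* Label the atoms of each $\mathcal F_e$ by distinct elements of a finite cyclic group. Given the sample point, and independently for each $e$, draw group elements $(\xi_{e,i})_{i\in S_e}$ uniformly subject to their sum being the label of the current atom. This is additive secret sharing. Put $x_i=(\xi_{e,i})_{e:\,i\in S_e}$.

The vector $x_{S_e}$ contains all the shares for edges $e'$ with $S_{e'}\subseteq S_e$. For every other edge it contains a proper subset of the shares, which is uniformly distributed. Hence $x_{S_e}$ determines the atom of $\mathcal F_e$, and its conditional law given the sample point depends only on that atom. Conditioning an original random variable on $x_{S_e}$ is therefore the same as conditioning it on $\mathcal F_e$.

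We may thus assume that the system consists of a pmf $f$ on $\mathcal X$ and $\mathcal F_e=\sigma(x_{S_e})$. Set $t_e=0$ at values of $x_{S_e}$ of probability zero.

*Step 2: constructing a panel.* Suppose that $\|t\|_\infty\le c_0$ and $\|Rt\|_1\le c_0\varepsilon$, where $c_0$ is a small constant. The map $\partial^\top$ is onto and annihilates constant vectors. We can therefore choose a random vector $y\in\mathbb R^P$ with

$$
y\ge0,\qquad\partial^\top y=-Rt,\qquad|y|\le C|Rt| .
$$

Put $z_p=\mathsf E[y_p|x_{I_p}]$, with $z_p=0$ where $f_p=0$, and let $k_p=z_p+(\partial t)_p/\alpha_p$. Then $\mathsf E[(\partial^\top k)_e|\mathcal F_e]=0$, that is,

$$
\mathsf E[k_p|x_{S_e}]=\mathsf E[k_{p'}|x_{S_e}]\qquad\text{for }e=pp'.
$$

In particular, all $k_p$ have the same mean $\eta=\sum_p\alpha_p\mathsf Ez_p\ge0$. If $c_0$ is small enough, then $\eta\le\varepsilon$ and $|k_p|\le1$ everywhere.

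The functions $g_p=f_p(1+\eta-k_p)$ are pmfs that agree on the separators, so they are marginals of a pmf $g$. At every point of $\mathcal X$ we have $r_p\le1+\eta-k_p$, and hence

$$
\sum_p\alpha_pr_p\le1+\eta-\sum_p\alpha_pz_p\le1+\varepsilon .
$$

The pair $(f,g)$ is admissible. Therefore

$$
B(\varepsilon)\ge\sum_p\alpha_p\mathsf E|k_p-\eta|\ge\sum_p\mathsf E|(\partial t)_p|-2\varepsilon .
$$

Since $\partial$ is injective and $B(\varepsilon)\ge\varepsilon$, we obtain $\|t\|_1\le CB(\varepsilon)$. By scaling, every adapted $t$ satisfies

$$
\|t\|_1\le CB(\varepsilon)\big(\|t\|_\infty+\|Rt\|_1/\varepsilon\big).\tag{4.7}
$$

*Step 3: clipping.* Let $t\ne0$, and let $\bar t$ be $t$ clipped at $H=\|Rt\|_\infty$. By (4.3),

$$
\|t-\bar t\|_1\le\|t\|_2^2/H\le C\|Rt\|_2^2/H\le C\|Rt\|_1 .
$$

It follows that $\|R\bar t\|_1\le C\|Rt\|_1$. Applying (4.7) to $\bar t$ and using $B(\varepsilon)\ge\varepsilon$ gives (4.6). □

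Call $q\in(1,2]$ *stable* if there is a constant $C_q$ such that

$$
\|t\|_q\le C_q\|Rt\|_q
$$

for all systems and all adapted $t$. Let $q^*$ be the infimum of the stable exponents.

We now show that a good bound on $B$ at a single value of $\varepsilon$ forces stability. The argument is of the good-$\lambda$ type [19], and compares with an $L^2$ solution in the manner of [20].

**Proposition 4.5.** *For every compact $Q\subset(1,2)$ there is $c_Q>0$ such that $B(\varepsilon)\ge c_Q\varepsilon^{1/q}$ for all unstable $q\in Q$ and all $\varepsilon\in(0,1]$.*

**Proof.** Fix $q\in Q$ and $\varepsilon$, and put $\beta=B(\varepsilon)\varepsilon^{-1/q}$. Take any system and an adapted $t$. Write $v=Rt$ and $M(\tau)=\Pr(|t|>\tau)$.

Fix $\tau>0$ with $M(\tau)>0$. We build a new system, whose objects are marked by primes. Condition on $\{|t|>\tau\}$ and adjoin an independent fair sign $\xi$. Let

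$$
G_e=\{|t_{e'}|>\tau\text{ for some }e'\text{ with }S_{e'}\subseteq S_e\}.
$$

This event belongs to $\mathcal F_e$ and is contained in $\{|t|>\tau\}$. The atoms of $\mathcal F'_e$ are the sets $A\times\{1\}$ and $A\times\{-1\}$, for atoms $A\subseteq G_e$ of $\mathcal F_e$, together with the complement of their union. Since $G_{e'}\subseteq G_e$ when $S_{e'}\subseteq S_e$, these $\sigma$-fields form a system.

The vector $t'_e=\xi\mathbf 1_{G_e}t_e$ is adapted, and it satisfies $|t'|=|t|$ and $|t'-\xi t|\le\tau$. On $G_e$, the value $(R't')_e$ differs from $\xi v_e$ by at most $C_1\tau$, where $C_1$ depends only on $L$. Off $G_e$ it vanishes by symmetry.

Let $t''$ be $t'$ clipped at $\Lambda=\varepsilon^{-1/q}\tau$, and put

$$
Z(\tau)=\mathsf E[|v|;\,|v|>\tau]+\mathsf E[|t|;\,|t|>\Lambda].
$$

Then $\|t'-t''\|'_1\le Z(\tau)/M(\tau)$. Write $R't''=v^1+v^2$, where $v^1$ is $R't''$ clipped at $(C_1+1)\tau$. We have

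$$
|v^2_e|\le(|v_e|-\tau)_++|(R'(t''-t'))_e| .
$$

Hence $\|v^2\|'_1\le CZ(\tau)/M(\tau)$, while $\|v^2\|'_\infty\le\|R't''\|'_\infty\le C\Lambda$.

Decompose $t'=a+b$, where $a=R'^{-1}v^1$ and $b=R'^{-1}v^2+t'-t''$. By (4.3), (4.6) and $B(\varepsilon)\ge\varepsilon$,

$$
\|a\|'_2\le C\tau,\qquad\|b\|'_1\le CB(\varepsilon)\Big(\Lambda+\frac{Z(\tau)}{\varepsilon M(\tau)}\Big).
$$

For $K\ge1$, the probability of $|t'|>K\tau$ is $M(K\tau)/M(\tau)$. Markov's inequality, applied to $|a|^2$ and to $|b|$, gives

$$
M(K\tau)\le C\big(K^{-2}+\beta K^{-1}\big)M(\tau)+\frac{CB(\varepsilon)}{K\varepsilon\tau}Z(\tau).
$$

This also holds when $M(\tau)=0$. Multiply by $qK^q\tau^{q-1}$ and integrate over $\tau>0$. Since

$$
\int_0^\infty\tau^{q-2}Z(\tau)\,d\tau=\frac{\|v\|_q^q+\varepsilon^{1-1/q}\|t\|_q^q}{q-1},
$$

we obtain

$$
\|t\|_q^q\le C\Big(K^{q-2}+\frac{\beta K^{q-1}}{q-1}\Big)\|t\|_q^q+\frac{CK^{q-1}B(\varepsilon)}{(q-1)\varepsilon}\|v\|_q^q .
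$$

Choose $K$ large and then $c_Q$ small, so that the coefficient of $\|t\|_q^q$ on the right is at most $1/2$ whenever $q\in Q$ and $\beta<c_Q$. Then $\beta<c_Q$ implies that $q$ is stable. □

Stability can be verified by a finite-dimensional inequality. For $\theta\in\mathbb R^{\mathcal E}$ put

$$
\Phi_q(\theta)=\big(\theta_e^{\langle q-1\rangle}(L\theta)_e\big)_{e\in\mathcal E}.
$$

A *certificate for $q$* is a nonzero $d\in\mathbb R^{\mathcal E}$ such that $d\cdot\Phi_q(\theta)\ge0$ for all $\theta$. It is *strict* if the inequality is strict for $\theta\ne0$. This is an $\ell^q$ version of diagonal Lyapunov stability [21].

**Proposition 4.6.** *Let the scopes be connected and acyclic. Every $q\in(1,2]$ with a strict certificate is stable, and $1\le q^*<2$. Moreover,*

$$
B(\varepsilon)\ge c\,\varepsilon^{1/q^*},\qquad\lim_{\varepsilon\to0}\frac{\ln B(\varepsilon)}{\ln\varepsilon}=\frac1{q^*}.
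$$

**Proof.** A strict certificate satisfies $d\cdot\Phi_q(\theta)\ge c|\theta|^q$, by compactness and homogeneity. For adapted $t$, Hölder's inequality gives

$$
c\|t\|_q^q\le\sum_ed_e\mathsf E\big[t_e^{\langle q-1\rangle}(Rt)_e\big]\le C\|t\|_q^{q-1}\|Rt\|_q .
$$

So $q$ is stable. The all-ones vector is a strict certificate for $q=2$. By continuity on the unit sphere, it remains one for $q$ near $2$. Thus $q^*<2$.

The vector in Proposition 4.3 has $\|Rt\|_q\le C\varepsilon^{1/q}$. Hence $B(\varepsilon)=O(\varepsilon^{1/q})$ for every stable $q$. If $q^*=1$, the lower bound is $B(\varepsilon)\ge\varepsilon$. Otherwise, let $q\uparrow q^*$ in Proposition 4.5. □

**Remark 4.1.** In the acyclic case no new scope is needed. With $u_p$ from (4.5), replace the additional expert by experts with scopes $I_p$, weights $\varepsilon_p=\mathsf E_fu_p$ and reports $u_pf_p/\varepsilon_p$, omitting those of weight zero. Their weights sum to $\varepsilon$, and the gradient condition shows that $f$ is still a minimizer. The same errors thus arise from contaminating the panel's own reports.

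**Remark 4.2.** Suppose that the panel splits into groups on disjoint sets of variables, with total weights $a_j$. In (4.1), each group's sum $\sum\alpha_p(r_p-1)$ has mean zero under $f$, and hence a nonnegative maximum. So each of these sums is at most $\varepsilon$. If $B_j$ denotes the function of the $j$th group with normalized weights, then

$$
\max_ja_jB_j(\varepsilon/a_j)\le B(\varepsilon)\le\sum_ja_jB_j(\varepsilon/a_j).
$$

The lower bound follows by making the other groups' variables constant. A single expert has $B(\varepsilon)\le2\varepsilon$. Thus every acyclic system has an exponent in $(1/2,1]$.

## 5. Explicit solution for incomparable separators

The scopes are connected and acyclic throughout this section, except in Section 5.1. We call the separators *incomparable* if $S_{e'}\not\subseteq S_e$ for all $e'\ne e$. Every tree arises in this way: take one variable for each edge, and give it to the two experts at its ends.

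Every certificate $d$ has positive coordinates. Indeed, testing with the unit vectors $\delta^e$ gives $d\ge0$. If $d_e=0<d_{e'}$ for adjacent edges, then $\theta=\delta^{e'}-K\delta^e$ violates the defining inequality for large $K$.

We first show that a certificate gives the upper bound even when it is not strict. The splitting in the proof is modelled on the $K$-functional of interpolation theory [22].

**Proposition 5.1.** *If $q\in(1,2]$ has a certificate, then $B(\varepsilon)=O(\varepsilon^{1/q})$.*

**Proof.** Let $d$ be a certificate, take $t$ from Proposition 4.3, and fix $\tau>0$. The map $b\mapsto b+d_eb^{\langle q-1\rangle}$ is an increasing bijection of $\mathbb R$. So there are unique adapted vectors $a,b$ with

$$
t/\tau=a+b,\qquad a_e=d_eb_e^{\langle q-1\rangle}.
$$

They satisfy $|a|\le C|t/\tau|^{q-1}$, and $|a|\ge c$ whenever $|t|>\tau$. Furthermore,

$$
a\cdot Lt/\tau=a\cdot La+d\cdot\Phi_q(b)\ge c|a|^2 .
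$$

Take expectations and use $|t|^{q-1}\le1+|t|$, (4.3) and (4.4):

$$
\Pr(|t|>\tau)\le C\tau^{-1}\mathsf E\,a\cdot Rt\le C\tau^{-q}\big(\|Rt\|_1+\|t\|_2\|Rt\|_2\big)\le C\varepsilon\tau^{-q}.
$$

Therefore $\|t\|_1\le\int_0^\infty\min(1,C\varepsilon\tau^{-q})\,d\tau=O(\varepsilon^{1/q})$. □

**Proposition 5.2.** *If the separators are incomparable, then $q\in(1,2]$ is stable if and only if it has a strict certificate.*

**Proof.** One direction is in Proposition 4.6. Suppose that there is no strict certificate. By separation, the convex hull of the compact set $\{\Phi_q(\theta):|\theta|=1\}$ contains zero. By homogeneity, there are nonzero vectors $\theta^1,\dots,\theta^J$ with

$$
\sum_j\Phi_q(\theta^j)=0.\tag{5.1}
$$

Let $t=\xi Y\theta^j$, where $\xi$ is a fair sign, $j$ is uniform, $Y$ has density proportional to $y^{-q-1}$ on $[1,N]$, and the three are independent. Put $\mathcal F_e=\sigma(t_e)$. Incomparability means that no inclusions among these $\sigma$-fields are required.

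Choose $K>1$ so that all nonzero $|\theta_e^j|$ lie in $[1/K,K]$. Condition on $t_e=a$, where $K<|a|<N/K$. The conditional probability of $j$ is proportional to $|\theta^j_e|^q$, and $(Lt)_e=a(L\theta^j)_e/\theta^j_e$. By (5.1), $(Rt)_e=0$ for these values of $a$. On $\{t_e=0\}$ it vanishes by symmetry.

The remaining values of $t_e$ occur only if $Y\le K^2$ or $Y\ge N/K^2$. Conditional Jensen's inequality gives

$$
\|Rt\|_q^q\le C\,\mathsf E\big[Y^q;\ Y\le K^2\text{ or }Y\ge N/K^2\big]=O(1)
$$

as $N\to\infty$. On the other hand, $\|t\|_q^q\ge c\ln N$.

To obtain a finite system, round each $t_e$ to a value $\tilde t_e$ on a grid of mesh $\delta$, and use the $\sigma$-fields $\sigma(\tilde t_e)$. In this system $(R\tilde t)_e$ equals $\mathsf E[(Rt)_e|\tilde t_e]+O(\delta)$. Both estimates persist for small $\delta$, so $q$ is unstable. □

Let $\hat L$ be obtained from $L$ by changing the sign of every off-diagonal entry, and let $\mu$ be its least eigenvalue. By the Perron–Frobenius theorem, $\mu$ is simple and has a positive eigenvector $w$.

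If $T$ is a path, then $L$ is tridiagonal, and conjugating by alternating signs turns $L$ into $\hat L$. Hence $\mu>0$ for a path.

**Proposition 5.3.** *Let the scopes be connected and acyclic, with incomparable separators.*

1. *If $\mu>0$, then $B(\varepsilon)\asymp\varepsilon$.*
2. *If $\mu=0$, then $B(\varepsilon)\asymp\varepsilon\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.*
3. *If $\mu<0$, then $1<q^*<2$ and $B(\varepsilon)\asymp\varepsilon^{1/q^*}$. Moreover, $q^*$ is the least $q\in(1,2]$ that has a certificate.*

*Part 1 also holds without incomparability.*

**Proof.** For adapted $t$,

$$
L_{ee}t_e=(Rt)_e-\sum_{e'\ne e}L_{ee'}\mathsf E[t_{e'}|\mathcal F_e].
$$

Hence, for any $q\ge1$, the vector $\rho=(\|t_e\|_q)_e$ satisfies

$$
(\hat L\rho)_e\le\|Rt\|_q\qquad\text{for all }e.\tag{5.2}
$$

*Part 1.* Take $q=1$, multiply (5.2) by $w_e$ and sum. This gives $\mu\,w\cdot\rho\le C\|Rt\|_1$. Propositions 4.3 and 4.1 complete the proof.

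*Part 2, upper bound.* Take $t$ from Proposition 4.3. Let $\eta=1/\ln(1/\varepsilon)$ and $q=1+\eta$, so that

$$
V:=\|Rt\|_q\le C\varepsilon^{1/q}\le C\varepsilon .
$$

Since $\mu=0$, the tree is not a path, and some three edges share a vertex. Let $e_0$ be one of them.

We have $w\cdot\hat L\rho=0$, so (5.2) implies $|\hat L\rho|\le CV$. Thus $\rho$ lies within $CV$ of the kernel $\mathbb Rw$, and

$$
\|t\|_q\le C\big(\|t_{e_0}\|_q+V\big).\tag{5.3}
$$

Put $y_e=t_e/w_e$. The identity $L_{ee}w_e=\sum_{e'\ne e}L_{ee'}w_{e'}$ gives

$$
\sum_ew_ey_e^{\langle\eta\rangle}(Lt)_e=\sum_{\{e,e'\}}L_{ee'}w_ew_{e'}\,(y_e+y_{e'})\big(y_e^{\langle\eta\rangle}+y_{e'}^{\langle\eta\rangle}\big),
$$

where the last sum runs over unordered pairs of distinct edges. Every term on the right is nonnegative. Apply Lemma A.1 to the three chosen edges and take expectations:

$$
c\,\eta\ln(1/\eta)\,\|t_{e_0}\|_q^q\le C\|t\|_q^{q-1}V .
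$$

By (5.3), either $\|t\|_q\le CV$ or $\|t\|_q\le C\|t_{e_0}\|_q$. In both cases $\|t\|_q\le CV/(\eta\ln(1/\eta))$. With (4.4), this is the required bound.

*Part 2, lower bound.* Fix an integer $\ell\ge2$. Let $\theta^e$ have coordinate $1$ at $e$ and $-1/\ell$ elsewhere. On the triples $(e,j,\xi)$ with $0\le j<\ell$ and $\xi=\pm1$, put

$$
\Pr(e,j,\xi)=w_e\ell^j/Z,\qquad t=\xi\ell^{-j}\theta^e .
$$

The normalizing constant satisfies $Z\le C\ell^\ell$. Let $\mathcal F_e=\sigma(t_e)$. Then $Z\|t\|_1\ge c\ell$ and $\|Rt\|_\infty\le C$.

For $0<j<\ell$, the event $\{t_e=\ell^{-j}\}$ consists of $(e,j,1)$ and the triples $(e',j-1,-1)$ with $e'\ne e$. Therefore

$$
Z\,\mathsf E\big[(Lt)_e;\,t_e=\ell^{-j}\big]=w_e(L\theta^e)_e-\sum_{e'\ne e}w_{e'}(L\theta^{e'})_e=(\hat Lw)_e+O(1/\ell)=O(1/\ell).
$$

For $j=0$ and $j=\ell$ the left side is $O(1)$. Negative values of $t_e$ are symmetric. Summing over the atoms gives $Z\|Rt\|_1\le C$, and (4.6) yields

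$$
\ell\le CB(\varepsilon)\big(\ell^\ell+1/\varepsilon\big).
$$

The largest $\ell$ with $\ell^\ell\le1/\varepsilon$ is of order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$, which proves the bound.

*Part 3.* Take stable exponents $q_j\to q^*$. By Proposition 5.2 they have certificates $d^j$, which we normalize by $|d^j|=1$. Along a subsequence, $d^j\to d$ with $d\ge0$ and $d\ne0$.

Suppose that $q^*=1$. Then $\sum_ed_e(L\theta)_e\operatorname{sgn}\theta_e\ge0$ for every $\theta$ without zero coordinates. Use the vectors $\theta^e$ from Part 2 and let $\ell\to\infty$. This gives $(\hat Ld)_e\ge0$ for all $e$. Hence $\mu\,w\cdot d\ge0$, contradicting $\mu<0$.

Thus $q^*>1$, and $d$ is a certificate for $q^*$. Propositions 5.1 and 4.6 give $B(\varepsilon)\asymp\varepsilon^{1/q^*}$. By Proposition 5.1, a certificate for a smaller exponent would contradict this. □

**Corollary 5.1.** *Let the scopes be connected and acyclic, with incomparable separators. Then $B(\varepsilon)\asymp\varepsilon$ holds for all weights if and only if $T$ is a path. With equal weights, paths fall under Part 1 of Proposition 5.3, the star with three leaves under Part 2, and all other trees under Part 3.*

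**Proof.** Paths were treated above. With equal weights, $\hat L=P(2I-\Gamma)$, where $\Gamma$ is the adjacency matrix of the line graph of $T$. For the star with three leaves, the line graph is a triangle, which has spectral radius $2$. For every other tree that is not a path, the line graph is connected and properly contains a triangle. Its spectral radius then exceeds $2$. □

**Corollary 5.2.** *Take the scopes $\{1,\dots,k\},\{1\},\dots,\{k\}$, with $k\ge3$ and weights proportional to $1,\lambda,\dots,\lambda$. Then (1.1) holds. If $\lambda(k-2)>1$, then $1/\gamma$ is the least $q\in(1,2]$ with $\lambda\nu_k(q)\le1$, where*

$$
\nu_k(q)=\max_{\theta\in\mathbb R^k\setminus\{0\}}\frac{-\big(\sum_i\theta_i\big)\big(\sum_i\theta_i^{\langle q-1\rangle}\big)}{\sum_i|\theta_i|^q}.
$$

*For $k=3$, every $\gamma\in(1/2,1)$ occurs for some $\lambda$. For $\lambda=1$, the exponent tends to $1/2$ as $k\to\infty$.*

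**Proof.** The tree is a star, and $L$ is a positive multiple of $I+\lambda\mathbf 1\mathbf 1^\top$. Thus $\mu$ has the sign of $1-\lambda(k-2)$.

Averaging a certificate over permutations of the coordinates gives a constant one. Hence a certificate exists exactly when $\lambda\nu_k(q)\le1$, and a strict one exists exactly when $\lambda\nu_k(q)<1$. Proposition 5.3 gives the first two assertions.

For $1<q<2$, the vector $(1,-b,-b)$ with $2^{-1/(q-1)}<b<1/2$ shows that $\nu_3(q)>0$. For $\lambda=1/\nu_3(q)$, the exponent $q$ has a certificate but no strict one. Propositions 5.1, 5.2 and 4.5 then give $B(\varepsilon)\asymp\varepsilon^{1/q}$.

Finally, repeating a vector and padding it with zeros gives $\nu_k(q)\ge\lfloor k/3\rfloor\nu_3(q)$. For $\lambda=1$, each fixed $q\in(1,2)$ is therefore unstable when $k$ is large. Proposition 4.5 then gives $\gamma\le1/q$. □

### 5.1. Stopping rule

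Consider the algorithm of [1] applied to the compatible panel alone, with arbitrary scopes. Its update $A$ satisfies $Af/f=\sum_p\alpha_pg_p/f_p$ for a positive pmf $f$. Rule (5.14) of [1] accepts $f$ when $\max_xAf/f\le1+\zeta$, and guarantees that the criterion is within $\zeta$ of its minimum.

This test is exactly (4.1) with $\varepsilon=\zeta$. A positive pmf is therefore accepted if and only if an additional expert of weight $\zeta$ could have made it a pool.

**Corollary 5.3.** *The supremum of $\Delta(f,g)$, over all finite alphabets, all $g$ and all positive $f$ accepted with threshold $\zeta$, lies between $B(\zeta/2)$ and $B(\zeta)$.*

**Proof.** The upper bound follows from Proposition 4.1. For the lower bound, take a $(\zeta/2)$-admissible pair and mix $f$ with a proportion $\delta$ of the uniform pmf. Each $r_p$ increases by a factor of at most $1/(1-\delta)$. The mixture is thus accepted for small $\delta$, and its error tends to $\Delta(f,g)$ as $\delta\to0$. □

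The corollary describes what the test certifies. It makes no claim about the iterates from a particular starting point.

## 6. Summary and conclusions

We have studied how far an expert of weight $\varepsilon$ can move the Kullback–Leibler pool away from the reports of a compatible panel, uniformly over finite alphabets. The results are as follows.

- For cyclic scopes, the error is of order $\sqrt\varepsilon$.
- For acyclic scopes, it has an exponent in $(1/2,1]$. For connected scopes, this exponent is the reciprocal of the critical exponent for uniform invertibility of $R$.
- For connected acyclic scopes with incomparable separators, the exact order is known for all weights. The proportionality enjoyed by the linear pool holds precisely when $\hat L$ is positive definite.
- The same orders describe the accuracy certified by the stopping rule of [1].

Two problems remain open. When separators are nested or repeated, Proposition 4.6 identifies the exponent and certificates give upper bounds on $B$, but we have no finite-dimensional formula for $q^*$. Our results also do not cover panels that are already incompatible before the additional expert arrives.

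## A. An elementary inequality

**Lemma A.1.** *There are absolute constants $c,\eta_0>0$ such that, for $0<\eta\le\eta_0$ and $y\in\mathbb R^3$,*

$$
\sum_{i<j}(y_i+y_j)\big(y_i^{\langle\eta\rangle}+y_j^{\langle\eta\rangle}\big)\ge c\,\eta\ln(1/\eta)\,|y|^{1+\eta}.
$$

**Proof.** Every term is nonnegative, because $a\mapsto a^{\langle\eta\rangle}$ is odd and increasing. By symmetry and homogeneity, assume $y_1=|y|=1$.

If $y_j\ge-\sqrt\eta$ for $j=2$ or $j=3$, then the term $(1,j)$ is at least $(1-\sqrt\eta)(1-\eta^{\eta/2})$. This is asymptotic to $\frac12\eta\ln(1/\eta)$ as $\eta\to0$. Otherwise, the term $(2,3)$ is at least $4\eta^{(1+\eta)/2}$, which is asymptotic to $4\sqrt\eta$. □
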